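\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\T}{\mathbf{T}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title[Prescribed trajectories for a penalty scheme]{Prescribed trajectories and fluctuation counts for the splitting forward-backward penalty scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct examples that limit possible improvements of the convergence theorems of Czarnecki, Noun and Peypouquet for the algorithm
$$x_{n+1}=(I+\lambda_nA+\lambda_n\beta_n\partial\Psi_2)^{-1}(x_n-\lambda_n\nabla\Phi(x_n)-\lambda_n\beta_n\nabla\Psi_1(x_n)).$$
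In the examples, $\Phi=0$, the constraint set $C$ is a hyperplane through the origin in dimension at least three, and the penalization is quadratic. The parameters satisfy $\beta_n\to\infty$, $\sum\lambda_n=\infty$ and $\sum\lambda_n/\beta_n<\infty$, with $\lambda_n\beta_n<1$ if the penalization is treated by a forward step.

For all such parameters, every sequence in $C$ with strictly decreasing norms is followed by the iterates and by their averages, for a suitable maximal monotone $A$. If the sequence tends weakly to zero and its increments tend to zero, we can require $A+N_C=I+N_C$. Hence strong monotonicity of $A+N_C$ gives no strong convergence in infinite dimension, and no bound on the number of $\eps$-fluctuations in $\R^3$. If $A+N_C$ has a zero but is not maximal, the averages can diverge in $\R^3$.

When $A$ is a subdifferential, the ratio of $\beta_n$ to its weighted average separates two behaviors under the hypotheses of those theorems. If the ratio is bounded and $(\beta_n)$ is nondecreasing, each linear functional of the iterates has $O(\eps^{-2})$ fluctuations. If it tends to infinity, no bound holds, even in $\R^3$.
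\end{abstract}

\maketitle

\section{Introduction}

In 1978, J.-B. Baillon \cite{Bai} found a convex potential with a steepest descent trajectory that converges weakly but not strongly. O. G\"uler \cite{Gul} carried the example over to the proximal algorithm in 1991. These examples mark the limits of the unconstrained theory, and they need infinitely many dimensions. In finite dimension, descent curves have little freedom: P. Manselli and C. Pucci \cite{MP} bounded their length in 1991. In any dimension, the trajectories of a strongly monotone operator converge exponentially.

In 2010, H. Attouch and M.-O. Czarnecki \cite{AC} enforced a constraint in such dynamics through a penalization of growing weight. Backward \cite{ACP1}, forward \cite{Pey} and forward-backward \cite{ACP2,NP} discretizations followed. M.-O. Czarnecki, N. Noun and J. Peypouquet \cite{CNP} gathered them in the \emph{splitting forward-backward penalty algorithm}
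\begin{equation}\tag{SFBP}
x_{n+1}=(I+\lambda_nA+\lambda_n\beta_n\partial\Psi_2)^{-1}(x_n-\lambda_n\nabla\Phi(x_n)-\lambda_n\beta_n\nabla\Psi_1(x_n)).
\end{equation}
It looks for a zero of the constrained operator
$$\T=A+\nabla\Phi+N_C,\qquad C=\operatorname{Argmin}\Psi_1\cap\operatorname{Argmin}\Psi_2.$$
Their hypothesis ${\rm(H_0)}$, recalled below, links $A$ to the constraint only by asking that $\T$ be maximal monotone and have a zero. They prove that the weighted averages converge weakly, and that the iterates converge strongly if $A$ or $\nabla\Phi$ is strongly monotone. If $A$ is a subdifferential, the iterates converge weakly under inf-compactness or under a subexponential growth condition on $(\beta_n)$.

\subsection*{The role of the constrained operator}
Since $\beta_n\to\infty$, one expects the algorithm to behave like the flow of $\T$. Is strong monotonicity of $\T$ enough for strong convergence? Does it restrict the shape of the trajectory in finite dimension? Could the maximality of $\T$ be omitted, once a solution is known to exist?

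We answer the three questions negatively with one construction, in which $C$ is a hyperplane through the origin with its quadratic penalization. For all admissible parameters, the iterates and their averages can be made to follow any sequence in $C$ with strictly decreasing norms. If that sequence tends weakly to zero with vanishing increments, this can be done with $\T=I+N_C$ (Theorem~\ref{T:main}). The choice $A=I$ gives the same operator $\T$, with iterates whose projections onto $C$ move along a ray.

\subsection*{The growth of the penalization parameters}
Our second construction concerns subdifferentials. We measure the irregularity of a trajectory by counting its $\eps$-fluctuations, a number which does not depend on the speed of the motion. Let $\bar\beta_n$ be the average of $\beta_1,\dots,\beta_n$ with weights $\lambda_1,\dots,\lambda_n$. Under ${\rm(H_0)}$, the number of $\eps$-fluctuations of a linear functional of the iterates
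\begin{itemize}
\item[i)] can exceed any given function of $\eps$ for arbitrarily small $\eps$, already in $\R^3$, for all admissible parameters with $\beta_n/\bar\beta_n\to\infty$ (Theorem~\ref{T:fast});
\item[ii)] is $O(\eps^{-2})$ in every Hilbert space if $(\beta_n)$ is nondecreasing and $\beta_n/\bar\beta_n$ is bounded (Theorem~\ref{T:slow}).
\end{itemize}
Both cases occur under the growth condition of \cite{CNP}.

\subsection*{Organization of the paper}
Section~\ref{S:results} contains the hypotheses and the statements. Section~\ref{S:comparison} relates them to earlier work, and Section~\ref{S:illustration} applies them to parameters of power type. The proofs are in Section~\ref{S:proofs}.

\section{Main results}\label{S:results}

Let $\H$ be a real Hilbert space, and let $\Gamma_0(\H)$ denote the proper lower-semicontinuous convex functions on $\H$. We write $\delta_C$, $\sigma_C$ and $N_C$ for the indicator function, the support function and the normal cone of $C$. Operators are identified with their graphs.

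\subsection{Assumptions}
The operator $A$ is maximal monotone and $\Phi,\Psi_1,\Psi_2\in\Gamma_0(\H)$, with $\min\Psi_1=\min\Psi_2=0$ and $C\neq\emptyset$. Set $\Psi=\Psi_1+\Psi_2$. The hypothesis of \cite{CNP} is
\begin{equation}\tag{H$_0$}
\left\{\begin{array}{rl}
i)&\T\text{ is maximal monotone and }S=\T^{-1}(0)\ne\emptyset;\\
ii)&\nabla\Phi\text{ and }\nabla\Psi_1\text{ are Lipschitz on }\H,\text{ with constants }L_\Phi\text{ and }L_{\Psi_1};\\
iii)&\sum\lambda_n\beta_n\left[\Psi^*(p/\beta_n)-\sigma_C(p/\beta_n)\right]<\infty\text{ for every }p\in N_C(\H);\\
iv)&\sum\lambda_n=\infty,\quad\sum L_\Phi\lambda_n^2<\infty,\quad\limsup L_{\Psi_1}\lambda_n\beta_n<2.
\end{array}\right.
\end{equation}
All our examples belong to the following model:
\begin{equation}\tag{M}
\left\{\begin{array}{rl}
i)&\H=\R\times Y,\text{ where }Y\text{ is a Hilbert space with }\dim Y\ge2;\\
ii)&\Phi=0\text{ and }\Psi(s,y)=s^2/2;\\
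iii)&\text{either }\Psi_1=0,\text{ or }\Psi_2=0\text{ and }\lambda_n\beta_n<1\text{ for all }n;\\
iv)&\beta_n\to\infty,\quad\sum\lambda_n=\infty,\quad\sum\lambda_n/\beta_n<\infty.
\end{array}\right.
\end{equation}
Here $C=\{0\}\times Y$, which we identify with $Y$.

\subsubsection*{On Part iii) of {\rm(M)}}
We call the two alternatives the \emph{backward} and the \emph{forward} version. The forward version also covers any bounded sequence $(\lambda_n\beta_n)$, provided $\Psi_1$ is multiplied by a small constant, since this amounts to rescaling $(\beta_n)$.

\subsubsection*{On Part iv) of {\rm(M)}}
The last condition is exactly ${\rm(H_0)}$ iii) for this penalization. Thus (M) implies Parts ii)--iv) of ${\rm(H_0)}$, and only Part i) depends on $A$. The parameters are always given before $A$ is constructed.

\subsection{Prescribed trajectories}
Set $\tau_n=\sum_{k\le n}\lambda_k$ and
$$z_n=\frac1{\tau_n}\sum_{k=1}^n\lambda_kx_k,\qquad \widehat z_n=\frac1{\tau_n}\sum_{k=1}^n\lambda_kx_{k+1},\qquad\bar\beta_n=\frac1{\tau_n}\sum_{k=1}^n\lambda_k\beta_k.$$

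\begin{thm}\label{T:main}
Assume {\rm(M)}. Let $(\xi_k)$ be a sequence in $C$ with strictly decreasing norms, and let $(\eta_k)$ be positive. There exist a maximal monotone operator $A$ with $0\in A0$, a sequence $(x_n)$ generated by {\rm(SFBP)}, and indices $1=n_1<n_2<\cdots$ such that
$$\|w_{n_k}-\xi_k\|\le\eta_k,\qquad\|w_n-\xi_k\|\le3\|\xi_{k+1}-\xi_k\|+\eta_k\quad\text{for }n_k\le n\le n_{k+1},$$
where $w$ stands for each of the sequences $x$, $z$ and $\widehat z$.

Suppose moreover that $\xi_k\rightharpoonup0$ and $\|\xi_{k+1}-\xi_k\|\to0$. Let $B:C\to C$ be any continuous strictly monotone map with $B0=0$. Then $A$ can be chosen so that
$$A+N_C=B+N_C.$$
In particular, ${\rm(H_0)}$ then holds with $S=\{0\}$.
\end{thm}

Theorem~\ref{T:main} is a partial converse to the analysis of \cite{CNP}. In the model, when ${\rm(H_0)}$ holds with $0\in A0$ and $S=\{0\}$, the norms of the iterates do not increase, their increments tend to zero, and their averages tend weakly to zero. The conditions on $(\xi_k)$ reproduce these three properties. The indices $n_k$ come from the construction and are not prescribed.

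For a sequence $w$ in $\H$ and a unit vector $e$, the \emph{number of $\eps$-fluctuations} $J_\eps(w,e)$ is the supremum of the integers $N$ for which there are indices
$$i_1<j_1\le i_2<j_2\le\dots\le i_N<j_N\quad\text{with}\quad|\la w_{j_k}-w_{i_k},e\ra|\ge\eps\text{ for all }k.$$
Weak convergence of $w$ amounts to the finiteness of all these numbers. If $w$ stays in an open ball of radius $\eps/2$ from the index $n$ on, then $J_\eps(w,e)\le n$. So a lower bound on fluctuations also limits the rate of convergence.

\begin{cor}\label{C:main}
Assume {\rm(M)}. For each item below there are a maximal monotone operator $A$ and a sequence generated by {\rm(SFBP)} such that the conclusion holds for $w=x$, $z$ and $\widehat z$.
\begin{itemize}
\item[i)] Let $\H=\R^3$, let $e\in C$ be a unit vector, and let $\omega:(0,1]\to(0,\infty)$ be nonincreasing. Then $\T=I+N_C$ and $J_\eps(w,e)\ge\omega(\eps)$ for every $\eps\in(0,1]$.
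\item[ii)] Let $\dim\H=\infty$. Then $\T=I+N_C$, $w_n\rightharpoonup0$ and $\|w_n\|\to1$.
\item[iii)] Let $\H=\R^3$. Then all of ${\rm(H_0)}$ holds except the maximality of $\T$, and the cluster points of $(w_n)$ form the unit circle of $C$.
\end{itemize}
\end{cor}

Thus the ergodic theorem \cite[Theorem 1]{CNP} admits no fluctuation bound under its hypotheses, and it fails without maximality. In \cite[Theorem 2]{CNP}, strong monotonicity of $A$ cannot be replaced by that of $\T$.

The usual interiority condition, which is stronger than maximality, does give a bound.

\begin{thm}\label{T:qual}
Let ${\rm(H_0)}$ hold in any Hilbert space. Assume that $C\cap\operatorname{int}\dom A\ne\emptyset$, that $\Psi\ge\theta\dist(\cdot,C)^2$ for some $\theta>0$, and that $\sum\lambda_n/\beta_n<\infty$. For each sequence generated by {\rm(SFBP)} there is $M$ such that $J_\eps(\widehat z,e)\le M\eps^{-2}$ for all $\eps>0$ and all unit vectors $e$.
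\end{thm}

\subsection{The subdifferential case}

\begin{thm}\label{T:fast}
Assume {\rm(M)} with $\H=\R^3$, and suppose that $\beta_n/\bar\beta_n\to\infty$. Let $e\in C$ be a unit vector and let $\omega:(0,1]\to(0,\infty)$ be any function. There is $\Phi_2\in\Gamma_0(\R^3)$ such that ${\rm(H_0)}$ holds with $A=\partial\Phi_2$ and $S=\{0\}$, and the sequence generated from $x_1=e$ satisfies
$$J_\eps(x,e)\ge\omega(\eps)\quad\text{for arbitrarily small values of }\eps.$$
\end{thm}

\begin{thm}\label{T:slow}
Let ${\rm(H_0)}$ hold in any Hilbert space, with $A=\partial\Phi_2$ and $\Phi_2\in\Gamma_0(\H)$. Assume that $(\beta_n)$ is nondecreasing and $\sup\beta_n/\bar\beta_n<\infty$. For each sequence generated by {\rm(SFBP)} there is $M$ such that $J_\eps(x,e)\le M\eps^{-2}$ for all $\eps>0$ and all unit vectors $e$.
\end{thm}

For nondecreasing $(\beta_n)$, one of the two growth conditions holds whenever $\beta_n/\bar\beta_n$ has a limit in $[1,\infty]$. We do not treat ratios that are unbounded without tending to infinity.

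\section{Comparison with classical and more recent results}\label{S:comparison}

\subsection{Penalty schemes}
Maximality of the constrained operator is assumed in \cite{ACP1,ACP2}, in the extension by Bo\c t and Csetnek \cite{BC}, and in the recent inertial scheme of Qu, Peypouquet and Staudigl \cite{QPS}. It is used to identify the weak cluster points of the averages. Corollary~\ref{C:main} iii) shows that, for (SFBP), the existence of a limit also depends on it. Bo\c t, Chenchene, Csetnek and Hulett \cite{BCCH} obtain weak convergence, with rates for the function values, for parameters of power type. Our results concern the motion of the iterates themselves. Since $\Phi=0$ in (M), the examples apply to the algorithms of \cite{ACP1} and \cite{ACP2,NP} as well.

\subsection{Counterexamples and realization of curves}
Strong convergence fails in the examples of Baillon \cite{Bai}, G\"uler \cite{Gul} and Hundal \cite{Hun}, and for Ces\`aro means in that of Bauschke and Tung \cite{BT}. In Corollary~\ref{C:main} ii) it fails although the variational inequality is strongly monotone. The closest realization theorem we know is due to Durand-Cartagena and Lemenant \cite{DL}: under regularity and nondegeneracy assumptions, self-contracted curves are gradient curves of convex functions. Self-contractedness compares distances to every later point of the curve. Theorem~\ref{T:main} restricts only the distance to the origin.

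We use two known devices. One is the turning of a vector by projections onto slowly rotating lines, as in Kopeck\'a and Paszkiewicz \cite{KP}. The other is Rockafellar's monotone operator associated with a saddle function \cite{Roc}.

\subsection{Length and fluctuations}
Without penalization, B\"ohm and Daniilidis \cite{BD} show that proximal-gradient sequences with steps below $1/L_\Phi$ are self-contracted. In finite dimension, bounded ones therefore have finite length. By Theorem~\ref{T:fast}, one quadratic penalization in $\R^3$ can destroy every such estimate. Bounds of order $\eps^{-2}$ on fluctuations are classical for linear ergodic averages \cite{JOR}; see also \cite{AR}. For Baillon's nonlinear ergodic theorem, Kohlenbach \cite{Koh} obtained a rate of metastability, which is a weaker kind of bound. Theorems~\ref{T:qual} and~\ref{T:slow} rest on an approximate form of self-contractedness, and serve here to delimit the examples.

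\section{An illustration: parameters of power type}\label{S:illustration}

Take $\lambda_n=n^{-a}$ and $\beta_n=n^a/2$. These parameters satisfy (M), in both versions, exactly when $1/2<a\le1$. Throughout this range, $(\lambda_n)$ is bounded, $\lambda_n\beta_n=1/2$ and
$$\beta_{n+1}-\beta_n\le\lambda_{n+1}\beta_{n+1}.$$
So \cite[Theorem 3 (ii)]{CNP} gives weak convergence whenever $A$ is a subdifferential and ${\rm(H_0)}$ holds.

Here $\beta_n/\bar\beta_n=n^{a-1}\tau_n$. For $a<1$ this tends to $1/(1-a)$, and Theorem~\ref{T:slow} improves weak convergence to $J_\eps(x,e)=O(\eps^{-2})$. For the harmonic steps, $a=1$, it tends to infinity. Theorem~\ref{T:fast} with $\omega(\eps)=\exp(1/\eps)$ then gives a convex program in $\R^3$, with a unique solution, for which one coordinate of the iterates has infinite $p$-variation for every finite $p$.

\section{Proofs}\label{S:proofs}

Under (M), write $x_n=(s_n,y_n)$ and $R_n=\sum_{k\ge n}\lambda_k/\beta_k$. A sequence is generated by (SFBP) if and only if there are $a_n=(-q_n,v_n)\in Ax_{n+1}$ with
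\begin{equation}\label{E:rec}
y_{n+1}=y_n-\lambda_nv_n,\qquad s_{n+1}=s_n+\lambda_nq_n-\lambda_n\beta_n\tilde s_n.
\end{equation}
Here $\tilde s_n=s_{n+1}$ in the backward version and $\tilde s_n=s_n$ in the forward version. In both, the second equation can be written
\begin{equation}\label{E:kappa}
s_{n+1}=\kappa_ns_n+\mu_nq_n,
\end{equation}
where $\kappa_n\in(0,1)$ and $\mu_n>0$ depend only on the parameters. If $A$ is maximal monotone, so is $A+\beta_n\partial\Psi_2$, and each $x_1$ generates exactly one sequence.

\begin{lem}
Assume {\rm(M)} and \eqref{E:rec}. For every $x=(\sigma,y)\in\H$,
\begin{gather}
(s_{n+1}-\sigma)^2-(s_n-\sigma)^2\le2\lambda_nq_n(s_{n+1}-\sigma)+\lambda_n\beta_n(\sigma^2-s_{n+1}^2),\label{E:scalar}\\
\|x_{n+1}-x\|^2-\|x_n-x\|^2+\|y_{n+1}-y_n\|^2\le2\lambda_n\la a_n,x-x_{n+1}\ra+\lambda_n\beta_n(\sigma^2-s_{n+1}^2).\label{E:basic}
\end{gather}
\end{lem}

\begin{proof}
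The left side of \eqref{E:scalar} equals $2(s_{n+1}-s_n)(s_{n+1}-\sigma)-(s_{n+1}-s_n)^2$. Insert \eqref{E:rec} in the first term, and use
$$2\tilde s_n(\sigma-s_{n+1})\le\sigma^2-s_{n+1}^2+(s_{n+1}-\tilde s_n)^2,\qquad\lambda_n\beta_n(s_{n+1}-\tilde s_n)^2\le(s_{n+1}-s_n)^2.$$
For \eqref{E:basic}, add the identity $\|y_{n+1}-y\|^2-\|y_n-y\|^2+\|y_{n+1}-y_n\|^2=2\lambda_n\la v_n,y-y_{n+1}\ra$.
\end{proof}

\subsection{Prescribed trajectories: proof of Theorem~\ref{T:main}}

A \emph{chain} is a finite or infinite sequence $\zeta_0,\zeta_1,\dots$ of nonzero vectors of $Y$ such that $\zeta_j=P_j\zeta_{j-1}$, where $P_j$ is the orthogonal projection onto the line $\R\zeta_j$. We first join the points $\xi_k$ by a chain, then make the algorithm follow it, and finally define $A$ on $C$.

\begin{lem}\label{L:chain}
If $a,b\in Y$ and $\|a\|>\|b\|>0$, there is a finite chain from $a$ to $b$ that stays within distance $3\|a-b\|$ of $a$.
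\end{lem}

\begin{proof}
Use polar coordinates in a two-dimensional subspace containing $a$ and $b$, with $a$ at angle $0$ and $b$ at angle $\alpha\in[0,\pi]$. Project successively onto the lines at angles $i\alpha/m$, $i=1,\dots,m$. For large $m$ we reach a point $b'$ on the ray of $b$ with $\|b'\|=\|a\|\cos^m(\alpha/m)>\|b\|$. Next project alternately onto the lines at angles $\alpha+\theta$ and $\alpha$, $k$ times each, where $\theta\in(0,\pi/2)$ satisfies $\cos^{2k}\theta=\|b\|/\|b'\|$. This ends at $b$. Take $k$ so large that $\|a\|\theta\le\|a-b\|$.

Each point of the chain has norm in $[\|b\|,\|a\|]$ and angle in $[0,\alpha+\theta]$. It is thus within $2\|a-b\|$ of a point of norm $\|b\|$ and angle in $[0,\alpha]$. Such a point is within $\|a-b\|$ of $a$.
\end{proof}

In the next construction each projection is carried out by a separate force. That force is switched off when the infeasibility $s_n$ falls below a threshold.

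\begin{prop}\label{P:switch}
Assume {\rm(M)}. Let $(\zeta_j)_{j\ge0}$ be a chain and let $(\hat\eta_j)_{j\ge0}$ be positive. There are sequences $(x_n)$, $(a_n)$ satisfying \eqref{E:rec}, and indices $1=N_0<N_1<\cdots$, such that:
\begin{itemize}
\item[i)] $s_n>0$, $v_n\to0$, and the graph $\mathcal G$ formed by $(0,0)$ and the pairs $(x_{n+1},a_n)$ is monotone;
\item[ii)] for $w=x,z,\widehat z$ and $j\ge0$, we have $\|w_{N_j}-\zeta_j\|\le\hat\eta_j$, and $\dist(w_n,[\zeta_j,\zeta_{j+1}])\le\hat\eta_j$ for $N_j\le n\le N_{j+1}$.
\end{itemize}
\end{prop}

\begin{proof}
Multiplying all $x_n$ and $a_n$ by a positive constant preserves \eqref{E:rec} and i). So we may assume $\|\zeta_0\|=1$. Choose a positive nonincreasing sequence $(\delta_j)_{j\ge0}$ such that
$$\Delta_j:=\sum_{i\ge j}\frac{\delta_i}{\|\zeta_{i+1}\|}\le\frac{\min\{1,\hat\eta_j\}}{22}.$$
Note that $\delta_j\le\Delta_j$.

\smallskip\noindent\emph{Step 1: the constants.}
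Define $h_1=1$ and $(1+\lambda_n\beta_n)h_{n+1}=h_n+\lambda_n$. Then $h_{n+1}$ is a convex combination of $h_n$ and $1/\beta_n$. Since $\sum\lambda_n\beta_n=\infty$ and $\beta_n\to\infty$, we have $h_n\to0$. Fix $s_1\in(0,1]$ with $s_1\sup\sqrt{h_n}\le\delta_1$, and put
$$\underline s_n=s_1\prod_{i<n}\kappa_i,\qquad\overline s_n=s_1\sqrt{h_n}.$$
Let $N_0=m_0=1$. For $j\ge1$, given $N_{j-1}$, set
$$\eps_j=2^{-j}\min\{s_1^2,\ \delta_{j-1}/\tau_{N_{j-1}}\}.$$
Choose $m_j>N_{j-1}$ with $\eps_j\sum_{N_{j-1}\le i<m_j}\lambda_i\ge2/\delta_j$, and set $\sigma_j=\underline s_{m_j}$. Then choose $N_j>m_j$ with
\begin{equation}\label{E:Nj}
\tau_{m_j}\le\delta_j\tau_{N_j},\qquad\sup_{n\ge N_j}\overline s_n\le\delta_{j+1},\qquad\sqrt{2R_{N_j}}\,\sum_{l\le j}\frac{\eps_l}{\sigma_l}\le\delta_{j+1}.
\end{equation}
These choices also give
\begin{equation}\label{E:tail}
\sum_{l\ge1}\eps_l\le s_1^2,\qquad\tau_{N_j}\sum_{l>j}\eps_l\le\delta_j\quad(j\ge0).
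\end{equation}

\smallskip\noindent\emph{Step 2: the sequence.}
For $s>0$ define
$$\chi_j(s)=\frac s{s+\sigma_j},\qquad G(s)=\sum_{j\ge1}\eps_j\chi_j(s)(I-P_j).$$
Since $0\le s\chi_j'(s)\le\chi_j(s)\le1$, the map $G$ is continuously differentiable in operator norm, and $0\le sG'(s)\le G(s)\le s_1^2I$. The function $\frac12\la G(s)y,y\ra$ is concave in $s$ and convex in $y$. Hence
$$A_0(s,y)=\left(-\tfrac12\la G'(s)y,y\ra,\ G(s)y\right)$$
is monotone on $(0,\infty)\times Y$.

Start from $x_1=(s_1,\zeta_0)$. Given $x_n$ with $s_n>0$, put $y(s)=(I+\lambda_nG(s))^{-1}y_n$. The map
$$s\mapsto\kappa_ns_n+\tfrac12\mu_n\la G'(s)y(s),y(s)\ra$$
is continuous and bounded from $[\kappa_ns_n,\infty)$ into itself, so it has a fixed point $s_{n+1}$. With $y_{n+1}=y(s_{n+1})$ and $a_n=A_0x_{n+1}$, relation \eqref{E:rec} holds by \eqref{E:kappa}. Moreover $s_n\ge\underline s_n$, $\|y_n\|\le1$, and
$$0\le2q_ns_{n+1}\le\la v_n,y_{n+1}\ra\le s_1^2.$$
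In particular $\la a_n,x_{n+1}\ra\ge0$, so $\mathcal G$ is monotone. Inequality \eqref{E:scalar} with $\sigma=0$ gives $(1+\lambda_n\beta_n)s_{n+1}^2\le s_n^2+\lambda_ns_1^2$, whence $s_n\le\overline s_n$. Thus $s_n\le\delta_j$ for $n\ge N_{j-1}$, and $\|v_n\|\le\sum_j\eps_j\chi_j(s_{n+1})\to0$. This proves i).

Inequality \eqref{E:basic} with $x=0$ gives $\|x_n\|^2\le2$ and $\sum\lambda_n\beta_ns_{n+1}^2\le2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{E:CS}
\sum_{i\ge N}\lambda_is_{i+1}\le\sqrt{2R_N}.
\end{equation}

\smallskip\noindent\emph{Step 3: one projection at a time.}
Fix $j\ge1$. Use $\chi_l(s)\le s/\sigma_l$ for $l<j$ and $\chi_l\le1$ for $l>j$. By \eqref{E:Nj}, \eqref{E:tail} and \eqref{E:CS},
$$\sum_{i=N_{j-1}}^{N_j}\lambda_i\sum_{l\ne j}\eps_l\chi_l(s_{i+1})\le2\delta_j.$$
In the equation $(I+\lambda_iG(s_{i+1}))y_{i+1}=y_i$, move the terms with $l\ne j$ to the right. For $t\ge0$, the operator $(I+t(I-P_j))^{-1}=P_j+(1+t)^{-1}(I-P_j)$ is nonexpansive. Hence, for $N_{j-1}\le n\le N_j+1$,
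\begin{equation}\label{E:phase}
\big\|y_n-[P_j+\pi_n(I-P_j)]y_{N_{j-1}}\big\|\le2\delta_j,\qquad\pi_n=\prod_{i=N_{j-1}}^{n-1}\frac1{1+\lambda_i\eps_j\chi_j(s_{i+1})}.
\end{equation}
For $i<m_j$ we have $s_{i+1}\ge\sigma_j$, so $\chi_j(s_{i+1})\ge1/2$. The choice of $m_j$ then gives $\pi_n\le\delta_j$ for $n\ge m_j$. Writing $P_jy_{N_{j-1}}=c_j\zeta_j$, we obtain
$$\|y_n-c_j\zeta_j\|\le3\delta_j\qquad(m_j\le n\le N_j+1).$$
Take $n=N_j$ and apply $P_{j+1}$. This gives $|c_{j+1}-c_j|\le3\delta_j/\|\zeta_{j+1}\|$. So $(c_j)$ has a limit $c$, with $|c_j-c|\le3\Delta_j$. Since $c_1=1$, we have $c\in[1/2,2]$. It follows that
\begin{equation}\label{E:rest}
\|x_n-c\zeta_j\|\le7\Delta_j\qquad(m_j\le n\le N_j+1).
\end{equation}
This also holds for $j=0$, because $\|y_2-\zeta_0\|\le\delta_0$ by \eqref{E:tail}.

The operator in \eqref{E:phase} is nonexpansive and maps $\zeta_{j-1}$ into $[\zeta_{j-1},\zeta_j]$. Using \eqref{E:rest} at $n=N_{j-1}$, we get
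\begin{equation}\label{E:seg}
\dist(x_n,c[\zeta_{j-1},\zeta_j])\le10\Delta_{j-1}\qquad(N_{j-1}\le n\le N_j+1).
\end{equation}

\smallskip\noindent\emph{Step 4: the averages.}
Let $w=z$ or $\widehat z$, and let $j\ge1$. The first $m_j$ terms of the average $w_{N_j}$ have total weight at most $\delta_j$ and lie within distance $4$ of $c\zeta_j$. The other terms satisfy \eqref{E:rest}. Hence $\|w_{N_j}-c\zeta_j\|\le11\Delta_j$. For $j=0$ this follows directly from \eqref{E:rest}.

If $N_j\le n\le N_{j+1}$, then $w_n$ is a convex combination of $w_{N_j}$ and of points $x_i$ with $N_j\le i\le N_{j+1}+1$. By \eqref{E:seg}, it lies within $11\Delta_j$ of $c[\zeta_j,\zeta_{j+1}]$. Dividing all $x_n$ and $a_n$ by $c$ gives ii).
\end{proof}

The trajectory never touches $C$. We can therefore prescribe the tangential part of $A$ on $C$, by making its normal part large.

\begin{lem}\label{L:complete}
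Let $(x_n)$ and $(a_n)$ satisfy Proposition~\ref{P:switch} i), with $y_n\rightharpoonup0$. Let $B$ be as in Theorem~\ref{T:main}. Then $\mathcal G$ has a maximal monotone extension $A$ such that $A+N_C=B+N_C$.
\end{lem}

\begin{proof}
For $y\in Y\setminus\{0\}$ and $Q\ge0$,
$$\la a_n-(-Q,By),x_{n+1}-(0,y)\ra=Qs_{n+1}+\la a_n,x_{n+1}\ra+\big[\la By,y\ra-\la v_n,y\ra-\la By,y_{n+1}\ra\big].$$
We have $\la a_n,x_{n+1}\ra\ge0$, and the bracket tends to $\la By,y\ra>0$. So the bracket is negative for only finitely many $n$. Since every $s_{n+1}$ is positive, some finite $Q=Q(y)$ makes the whole expression nonnegative for all $n$. Put $Q(0)=0$.

The pairs $((0,y),(-Q(y),By))$, $y\in Y$, form a monotone graph, because $Q$ does not enter the relevant inner products. Their union with $\mathcal G$ is therefore monotone. Let $A$ be a maximal monotone extension of this union. The monotone operator $A+N_C$ contains $B+N_C$. The latter is the product of $N_{\{0\}}$ on $\R$ and $B$ on $Y$, so it is maximal monotone. The two operators are thus equal.
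\end{proof}

\noindent{\bf Proof of Theorem~\ref{T:main}, completed.}
We may assume $\eta_k\to0$. Concatenate the chains from $\xi_k$ to $\xi_{k+1}$ given by Lemma~\ref{L:chain}. This yields a chain with $\zeta_{j_k}=\xi_k$, where $0=j_1<j_2<\cdots$. Apply Proposition~\ref{P:switch} with $\hat\eta_j=\eta_k$ for $j_k\le j<j_{k+1}$, and set $n_k=N_{j_k}$. Both estimates follow, and any maximal monotone extension of $\mathcal G$ generates $(x_n)$. Under the additional assumptions, the second estimate gives $y_n\rightharpoonup0$, and we take the extension of Lemma~\ref{L:complete}.\qed

\begin{rem}
{\rm The second part of Theorem~\ref{T:main} fails for $B=0$. Indeed, suppose $A+N_C=N_C$. Each $y\in C$ has some $(-Q,0)\in Ay$, and \eqref{E:basic} gives $\|x_{n+1}-y\|^2-\|x_n-y\|^2\le Q^2\lambda_n/\beta_n$. So $\|x_n-y\|^2$ has bounded variation. Taking $y=0$ and $y=e$, so has $\la x_n,e\ra$. This excludes $\xi_k=(-1)^ke/k$ with $\eta_k=1/(2k)$.}
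\end{rem}

\subsection{Three examples: proof of Corollary~\ref{C:main}}

For i), take $r_k$ strictly decreasing to $0$ so slowly that $\#\{k\ge2:r_k\ge\eps\}\ge\omega(\eps)$ for all $\eps\in(0,1]$. It suffices to put more than $\omega(2^{-i-1})+1$ terms in $(2^{-i},2^{1-i})$ for each $i\ge0$. Apply Theorem~\ref{T:main} with $\xi_k=(-1)^kr_ke$, $\eta_k=r_k/2$ and $B=I$. Then $|\la w_{n_{k+1}}-w_{n_k},e\ra|\ge r_{k+1}$ for every $k$.

For ii), let $(e_j)$ be orthonormal in $Y$. As in \cite{Hun}, set $u(j+t)=\cos(\pi t/2)e_j+\sin(\pi t/2)e_{j+1}$ for $t\in[0,1]$. Apply Theorem~\ref{T:main} with $\xi_k=(1+1/k)u(\sqrt k)$, $\eta_k=1/k$ and $B=I$.

For iii), apply the first part of Theorem~\ref{T:main} with $\xi_k=(1+1/k)(\cos\sqrt k,\sin\sqrt k)$ and $\eta_k=1/k$. Since $0\in A0$, the set $S$ is nonempty.\qed

\subsection{Fast growth: proof of Theorem~\ref{T:fast}}

Here the penalization switches forces on rather than off. Set
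$$V_n=\sum_{k\le n}\lambda_k\beta_k,\qquad W_n=\sqrt{V_nR_{n+1}}.$$
The number $W_n$ will measure the time that a switch takes near the index $n$.

\begin{lem}\label{L:W}
If $\beta_n/\bar\beta_n\to\infty$, then $\lambda_n=o(\tau_n)$ and $W_n=o(\tau_n)$.
\end{lem}

\begin{proof}
First, $\lambda_n/\tau_n\le\bar\beta_n/\beta_n$. Next fix $K\ge3$, and let $n$ be so large that $\beta_k\ge KV_k/\tau_k$ for all $k>n$. For these $k$,
$$\frac{V_{k-1}}{V_k}=1-\frac{\lambda_k\beta_k}{V_k}\le1-\frac{3\lambda_k}{\tau_k}\le\Big(\frac{\tau_{k-1}}{\tau_k}\Big)^3.$$
Hence $V_k\ge V_n(\tau_k/\tau_n)^3$, and
$$R_{n+1}\le\frac1K\sum_{k>n}\frac{\lambda_k\tau_k}{V_k}\le\frac{\tau_n^3}{KV_n}\sum_{k>n}\frac{\lambda_k}{\tau_k^2}\le\frac{\tau_n^2}{KV_n}.$$
Thus $W_n^2\le\tau_n^2/K$.
\end{proof}

A \emph{piece} is an affine function $\ell(s,y)=\la\nu,y\ra-\alpha-ps$ with $\alpha>0$, $p\ge0$ and \emph{slope} $\|\nu\|\le1$. For $s\ge0$ it satisfies $\ell(s,y)\le\|\nu\|\|y\|$. Let $\mathcal F$ be the class of suprema of $0$ and at most countably many pieces. Each $f\in\mathcal F$ belongs to $\Gamma_0(\R^3)$, satisfies $f\ge f(0)=0$, and is nonincreasing in $s$.

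Let $(x_n^f)$ be generated from $x_1=e$ with $A=\partial f$. Then $q_n\ge0$, so $s_n\ge0$ by \eqref{E:kappa}. Inequality \eqref{E:basic} with $x=0$ gives
\begin{equation}\label{E:D}
x_n^f\in D:=\{x=(s,y):s\ge0,\ \|x\|\le1\},\qquad\sum\lambda_n\big[2f(x_{n+1}^f)+\beta_ns_{n+1}^2\big]\le1.
\end{equation}
For $f,g\in\mathcal F$ we also have
\begin{equation}\label{E:stab}
\|x_{n+1}^f-x_{n+1}^g\|^2\le4\tau_n\sup_D|f-g|.
\end{equation}
To see this, put $d_n=x_n^f-x_n^g$ and $\gamma=\sup_D|f-g|$. The two subdifferential inequalities give $\la a_n^f-a_n^g,d_{n+1}\ra\ge-2\gamma$. In both versions, \eqref{E:rec} then yields $\|d_{n+1}\|^2\le\|d_n\|\|d_{n+1}\|+2\lambda_n\gamma$. Hence $\|d_{n+1}\|^2\le\|d_n\|^2+4\lambda_n\gamma$.

If $f$ has finitely many pieces, there is $\rho(f)\in(0,1)$ such that $f(s,y)=0$ whenever $s\ge0$ and $\|y\|\le\rho(f)$.

\begin{lem}\label{L:insert}
Under the assumptions of Theorem~\ref{T:fast}, let $f\in\mathcal F$ have finitely many pieces. Let $0<r<\rho(f)$, let $L\ge1$ be an integer, and let $\gamma\in(0,1]$. By adding to $f$ finitely many pieces of slope at most $\gamma$, one can obtain $g\in\mathcal F$ such that:
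\begin{itemize}
\item[i)] $g(0,y)>0$ whenever $\|y\|>r$;
\item[ii)] along some $L+1$ increasing indices, $\la x_n^g,e\ra$ is alternately greater than $r/2$ and less than $-r/2$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Step 1: a polygon.}
Consider first the sequence $(x_n^f)$. If $\|y_{n+1}\|<\rho(f)$, then $v_n=0$ and $y_n=y_{n+1}$. Since $\|y_1\|=1$, this never happens. By \eqref{E:D} and compactness, $(x_n^f)$ has a cluster point $(0,\xi_0)$ with $f(0,\xi_0)=0$ and $\rho(f)\le\|\xi_0\|\le1$.

Let $U$ be the rotation of $Y=\R^2$ by $\pi/m$, and set
$$\xi_j=r\cos^{2(j-1)}(\pi/m)\,U^{j-1}\frac{\xi_0}{\|\xi_0\|},\qquad1\le j\le\bar\jmath:=m(L+2)+1.$$
Fix $m\ge6$ so large that $\|\xi_{\bar\jmath}\|\ge3r/4$. Some $\xi_{j_0}$ with $1\le j_0\le2m$ makes an angle at most $\pi/12$ with $e$. Therefore
\begin{equation}\label{E:alt}
(-1)^i\la\xi_{j_0+im},e\ra>7r/10\qquad(0\le i\le L).
\end{equation}
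The polygon with vertices $\xi_j$ lies in the union of $[0,\xi_0]$ and the disc of radius $r$. So $f(s,\cdot)$ vanishes on it for every $s\ge0$.

Put $d_j=\xi_{j-1}-\xi_j$ and $h_j(y)=\la d_j,y-\xi_j/2\ra$. We have $\la d_j,\xi_j\ra>0$: for $j=1$ because $r<\|\xi_0\|$, and for $j\ge2$ because $\cos^2(\pi/m)<\cos(\pi/m)$. Thus $h_j(0)<0$, and $h_j>0$ on $[\xi_{j-1},\xi_j]$. Choose $\theta\in(0,1)$ such that
\begin{equation}\label{E:theta}
2\theta h_i\le h_j\ \text{ on }[\xi_{j-1},\xi_j]\qquad(1\le i<j\le\bar\jmath).
\end{equation}

\smallskip\noindent\emph{Step 2: the new pieces.}
Let $t$ be large. For $0\le j\le\bar\jmath$, let $k_j$ be the first index with $\tau_{k_j}\ge t(1+\theta+\dots+\theta^j)$. By Lemma~\ref{L:W}, the durations $t_j=\tau_{k_j}-\tau_{k_{j-1}}$ satisfy $t_j/t\to\theta^j$ as $t\to\infty$. For $1\le j\le\bar\jmath$ define
$$\nu_j=\frac{d_j}{t_j},\qquad p_j=\|\nu_j\|^{1/2}\Big(\frac{V_{k_{j-1}}}{R_{k_{j-1}+1}}\Big)^{1/4},\qquad\ell_j(s,y)=\frac{h_j(y)}{t_j}-p_js.$$
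Let $g=\max\{f,\ell_1,\dots,\ell_{\bar\jmath}\}$. The slopes $\|\nu_j\|$ tend to $0$ as $t\to\infty$.

The directions of $d_2,\dots,d_{2m+1}$ go around the circle in steps of $\pi/m$. If $\|y\|>r$, one of these vectors satisfies $\la d_j,y\ra>\|d_j\|r/2$, and then $h_j(y)>0$. This proves i).

Set $\ell_0=0$, $\nu_0=0$, $p_0=0$. Let $\sigma_j=\max_{i>j}\|\nu_i\|/p_i$ for $j<\bar\jmath$, and $\sigma_{\bar\jmath}=0$. By Lemma~\ref{L:W}, $\vartheta:=\max_{j\ge1}\|\nu_j\|W_{k_{j-1}}\to0$ as $t\to\infty$. The choice of $p_j$ gives
\begin{equation}\label{E:cost}
V_{k_j}\sigma_j^2\le\vartheta\quad(j\ge0),\qquad p_j^2R_{k_{j-1}+1}\le\vartheta\quad(j\ge1).
\end{equation}

\smallskip\noindent\emph{Step 3: the iterates follow the polygon.}
Fix $N$, independent of $t$, with $\|x_N^f-(0,\xi_0)\|\le r/20$. From now on $x_n=x_n^g$. Since $0\le g-f\le\max_j\|\nu_j\|$ on $D$, estimate \eqref{E:stab} gives $\|x_N-(0,\xi_0)\|\le r/10$ for large $t$. For large $t$ we also have $k_0\ge N$, and $t_j\le2\theta t_i$ for $1\le i<j$.

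Phase $0$ consists of the indices $N\le n\le k_0$, and phase $j\ge1$ of the indices $k_{j-1}<n\le k_j$. Set $u_N=\xi_0$, and $u_{n+1}=u_n-\lambda_n\nu_j$ in phase $j$. Then $u_{k_j+1}=\xi_j$, and $u_{n+1}\in[\xi_{j-1},\xi_j]$ in phase $j\ge1$.

Let $n$ be in phase $j$, and put $x=(\sigma_j,u_{n+1})$. We have $f(x)=0$, and $\ell_i(x)\le\|\nu_i\|-p_i\sigma_j\le0$ for $i>j$. For $0\le i\le j$, the positivity of $h_j$ and \eqref{E:theta} give $\ell_i(x)\le\ell_j(0,u_{n+1})$. So $g(x)\le\ell_j(0,u_{n+1})$. Since $g\ge\ell_j$,
$$\la a_n,x-x_{n+1}\ra\le g(x)-g(x_{n+1})\le\la\nu_j,u_{n+1}-y_{n+1}\ra+p_js_{n+1}.$$
Insert this in \eqref{E:basic}. Use $2p_js_{n+1}-\beta_ns_{n+1}^2\le p_j^2/\beta_n$ and the identity
$$\|y_n-u_{n+1}\|^2+2\lambda_n\la\nu_j,u_{n+1}-y_{n+1}\ra-\|y_{n+1}-y_n\|^2=\|y_n-u_n\|^2-\lambda_n^2\|v_n-\nu_j\|^2.$$
We obtain
$$\|x_{n+1}-(\sigma_j,u_{n+1})\|^2\le\|x_n-(\sigma_j,u_n)\|^2+\lambda_n\beta_n\sigma_j^2+\frac{\lambda_n}{\beta_n}p_j^2.$$
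By \eqref{E:cost}, the last two terms add up to at most $2\vartheta$ over a phase. Each phase therefore increases $\|x_n-(0,u_n)\|$ by at most
$$\sqrt{2\vartheta}+2\sigma_j\le\sqrt{2\vartheta}+2\sqrt{\vartheta/V_1}.$$
The number of phases does not depend on $t$. For large $t$ we conclude that $\|x_{k_j+1}-(0,\xi_j)\|\le r/5$ for all $j$. Together with \eqref{E:alt}, this proves ii).
\end{proof}

\noindent{\bf Proof of Theorem~\ref{T:fast}, completed.}
Let $f_0=0$. Obtain $f_k$ from $f_{k-1}$ by Lemma~\ref{L:insert}, with
$$r_k<\min\{\rho(f_{k-1}),1/k\},\qquad L_k\ge\omega(r_k),\qquad\gamma_k\le1/k.$$
Property ii) for $f_k$ consists of finitely many strict inequalities. By \eqref{E:stab}, we can choose $\gamma_{k+1}\le\gamma_k$ so small that they remain true for every $g\in\mathcal F$ with $\sup_D|g-f_k|\le\gamma_{k+1}$. Let $\Phi_2=\sup_kf_k\in\mathcal F$. For $s\ge0$,
\begin{equation}\label{E:sandwich}
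f_k(s,y)\le\Phi_2(s,y)\le\max\{f_k(s,y),\gamma_{k+1}\|y\|\}.
\end{equation}
Hence the sequence generated with $A=\partial\Phi_2$ satisfies $J_{r_k}(x,e)\ge\omega(r_k)$ for every $k$.

It remains to check ${\rm(H_0)}$ i). Let $x=(0,y)$ with $y\ne0$. The numbers $f_k(x)$ are nondecreasing and eventually positive, so $f_k(x)>\gamma_{k+1}\|y\|$ for some $k$. By \eqref{E:sandwich}, $\Phi_2=f_k$ near $x$ in $C$. Since $f_k$ is continuous, $f_k\le\Phi_2$ and $f_k(x)=\Phi_2(x)$,
$$\partial(\Phi_2+\delta_C)(x)=\partial f_k(x)+N_C(x)\subset\partial\Phi_2(x)+N_C(x).$$
At the origin, \eqref{E:sandwich} gives $0\le\Phi_2(0,y)=o(\|y\|)$. Thus $\partial(\Phi_2+\delta_C)(0)=N_C(0)$, which is contained in $\partial\Phi_2(0)+N_C(0)$ because $0\in\partial\Phi_2(0)$. The reverse inclusions always hold. So $\T=\partial(\Phi_2+\delta_C)$ is maximal monotone, and $S=\{0\}$.\qed

\subsection{Fluctuation bounds: proofs of Theorems~\ref{T:qual} and~\ref{T:slow}}

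We return to general data. We use the following consequence of \cite[Lemmas 16 and 18]{CNP}: under ${\rm(H_0)}$, every sequence generated by (SFBP) is bounded, and
\begin{equation}\label{E:CNP}
\sum\|x_{n+1}-x_n\|^2<\infty,\qquad\sum\lambda_n\beta_n\Psi(x_{n+1})<\infty.
\end{equation}
Set $L_n=L_\Phi+\beta_nL_{\Psi_1}$ and $\epsilon_n=\frac12L_n\|x_{n+1}-x_n\|^2$. Part iv) of ${\rm(H_0)}$ gives $\limsup\lambda_nL_n<2$, so $\sum\lambda_n\epsilon_n<\infty$. If $f$ is convex with an $L$-Lipschitz gradient, convexity and the descent lemma give
\begin{equation}\label{E:descent}
\la\nabla f(x_n),y-x_{n+1}\ra\le f(y)-f(x_{n+1})+\tfrac L2\|x_{n+1}-x_n\|^2\qquad(y\in\H).
\end{equation}

\begin{lem}\label{L:jump}
Let $(w_n)$ be a sequence in $\H$ of diameter $d<\infty$, and let $\phi_n(y)=\|w_n-y\|^2+\gamma_n$ with $\gamma_n\in\R$. Suppose that
$$\sum_{n<m}|\phi_{n+1}(w_m)-\phi_n(w_m)|\le K\quad\text{for every }m.$$
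Then $J_\eps(w,e)\le(d^2+2K)\eps^{-2}$ for every unit vector $e$.
\end{lem}

\begin{proof}
Take $N$ fluctuations $(i_k,j_k)$ and set $u_k=w_{j_k}-w_{i_k}$. The function $\psi_k=\phi_{i_k}-\phi_{j_k}$ is affine with gradient $2u_k$. For fixed $l$, the intervals $[i_k,j_k]$ with $k<l$ have disjoint interiors and lie in $[1,i_l]$. Hence
$$2\sum_{k<l}|\la u_k,u_l\ra|=\sum_{k<l}|\psi_k(w_{j_l})-\psi_k(w_{i_l})|\le2K.$$
With suitable signs, $(N\eps)^2\le\|\sum_k\pm u_k\|^2\le N(d^2+2K)$.
\end{proof}

The total variation of a finite real sequence is at most its oscillation plus twice the sum of its positive increments. In both proofs it will thus suffice to bound positive increments.

\subsubsection{Moderate growth: proof of Theorem~\ref{T:slow}}
Take $u\in S$ and $p\in N_C(u)$ with $-p\in\partial\Phi_2(u)+\nabla\Phi(u)$. Set
$$F=\Phi+\Phi_2-(\Phi+\Phi_2)(u),\qquad F_n=F+\beta_n\Psi,\qquad E_n=F_n(x_{n+1}).$$
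By \eqref{E:descent} and the subdifferential inequality, for all $y\in\H$,
\begin{equation}\label{E:pg}
\|x_{n+1}-y\|^2-\|x_n-y\|^2+\|x_{n+1}-x_n\|^2\le2\lambda_n[F_n(y)-E_n+\epsilon_n].
\end{equation}
Since $F\ge-\la p,\cdot-u\ra$, the Fenchel inequality gives
$$F+\frac{\beta_n}2\Psi\ge-r_n,\qquad r_n:=\frac{\beta_n}2\Big[\Psi^*\Big(\frac{2p}{\beta_n}\Big)-\sigma_C\Big(\frac{2p}{\beta_n}\Big)\Big]\ge0.$$
Thus $E_n+r_n\ge0$, and $\sum\lambda_nr_n<\infty$ by ${\rm(H_0)}$ iii). Taking $y=u$ in \eqref{E:pg} shows that $\Sigma:=\sum\lambda_n(E_n+r_n)<\infty$.

We claim that $\tau_mE_m^+$ is bounded. Choose $n_0$ with $\lambda_nL_n\le2$ for $n\ge n_0$. For these $n$, \eqref{E:pg} with $y=x_n$ gives $E_n\le F_n(x_n)$. For $n_0\le k\le n$ we have $F_n+r_k\ge\frac12\beta_n\Psi$, and therefore
$$E_{n+1}+r_k\le E_n+r_k+(\beta_{n+1}-\beta_n)\Psi(x_{n+1})\le\Big(\frac{2\beta_{n+1}}{\beta_n}-1\Big)(E_n+r_k)\le\frac{\beta_{n+1}^2}{\beta_n^2}(E_n+r_k).$$
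So $E_m^+\le(\beta_m/\beta_k)^2(E_k+r_k)$ for $n_0\le k\le m$. Let $K=\sup\beta_n/\bar\beta_n$. Since $\sum_{k\le m}\lambda_k\beta_k\ge\tau_m\beta_m/K$, the indices $k\le m$ with $\beta_k\ge\beta_m/(2K)$ have total $\lambda$-weight at least $\tau_m/(2K)$. For large $m$, those which also satisfy $k\ge n_0$ have weight at least $\tau_m/(4K)$. Summing over them gives $\tau_mE_m^+\le16K^3\Sigma$, which proves the claim.

For $n\le m$ we have $F_n(x_{m+1})\le E_m$. By \eqref{E:pg}, the positive increments of $(\|x_n-x_{m+1}\|^2)_{n\le m+1}$ add up to at most
$$2\tau_mE_m^++2\sum\lambda_n(r_n+\epsilon_n).$$
This is bounded in $m$, so Lemma~\ref{L:jump} applies with $w=x$ and $\gamma_n=0$.\qed

\subsubsection{The interiority condition: proof of Theorem~\ref{T:qual}}
Below, $K$ denotes constants independent of $n$ and $m$. Write $x_n-x_{n+1}=\lambda_n(b_n+g_n)$, with
$$b_n\in Ax_{n+1}+\nabla\Phi(x_n),\qquad g_n\in\beta_n\nabla\Psi_1(x_n)+\beta_n\partial\Psi_2(x_{n+1}).$$
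For $c\in C$, \eqref{E:descent} gives $\la g_n,c-x_{n+1}\ra\le\epsilon_n$. Hence
\begin{equation}\label{E:c}
\|x_{n+1}-c\|^2-\|x_n-c\|^2\le2\lambda_n\big[\la b_n,c-x_{n+1}\ra+\epsilon_n\big].
\end{equation}
Summing, we get, uniformly for $c$ in a bounded subset of $C$,
\begin{equation}\label{E:sumc}
\sum_{k\le m}\lambda_k\la b_k,x_{k+1}-c\ra\le K.
\end{equation}

The operator $A+\nabla\Phi$ is defined and bounded on a closed ball of some radius $r>0$ about a point $c_0\in C$. By \eqref{E:descent} and monotonicity, $\la b_n-b,x_{n+1}-x\ra\ge-\epsilon_n$ for all $b\in Ax+\nabla\Phi(x)$. Letting $x$ range over that ball gives $r\|b_n\|\le\la b_n,x_{n+1}-c_0\ra+K+\epsilon_n$. By \eqref{E:sumc},
\begin{equation}\label{E:b}
\sum_{k\le m}\lambda_k\|b_k\|\le K\tau_m.
\end{equation}

Let $c_n$ be the projection of $x_{n+1}$ onto $C$, and let $d_n=\|x_{n+1}-c_n\|$. Quadratic growth, \eqref{E:CNP} and the Cauchy--Schwarz inequality give $\sum\lambda_nd_n<\infty$. So the point $\bar c_m=\tau_m^{-1}\sum_{k=1}^m\lambda_kc_k$ of $C$ satisfies $\|\widehat z_m-\bar c_m\|\le K/\tau_m$.

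Again by \eqref{E:descent} and monotonicity, $\la b_n-b_k,x_{n+1}-x_{k+1}\ra\ge-\epsilon_n-\epsilon_k$. Thus
$$\la b_n,x_{k+1}-x_{n+1}\ra\le\la b_k,x_{k+1}-c_n\ra+\|b_k\|d_n+\epsilon_n+\epsilon_k.$$
Average over $k\le m$ with weights $\lambda_k$. By \eqref{E:sumc} and \eqref{E:b}, we get $\la b_n,\widehat z_m-x_{n+1}\ra\le K/\tau_m+Kd_n+\epsilon_n$. Now \eqref{E:c} with $c=\bar c_m$ gives
$$\|x_{n+1}-\bar c_m\|^2-\|x_n-\bar c_m\|^2\le K\lambda_n\Big[\frac{1+\|b_n\|}{\tau_m}+d_n+\epsilon_n\Big].$$
The sum of the right side over $n\le m$ is at most $K$. So $(\|x_{n+1}-\bar c_m\|^2)_{n\le m}$ has total variation at most $K$.

Define $\phi_n(y)=\tau_n^{-1}\sum_{k\le n}\lambda_k\|x_{k+1}-y\|^2$, which has the form $\|\widehat z_n-y\|^2+\gamma_n$. Taking weighted means does not increase total variation, as one sees by writing a sequence as the difference of two nondecreasing ones. Hence $(\phi_n(\bar c_m))_{n\le m}$ has variation at most $K$. Finally, $\phi_n(\widehat z_m)-\phi_n(\bar c_m)$ equals $-2\la\widehat z_n,\widehat z_m-\bar c_m\ra$ plus a term independent of $n$. Its variation over $n\le m$ is at most $K$, because $\|\widehat z_{n+1}-\widehat z_n\|\le K\lambda_{n+1}$ and $\|\widehat z_m-\bar c_m\|\le K/\tau_m$. Lemma~\ref{L:jump} applies with $w=\widehat z$.\qed

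\end{document}
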